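# CONJUNCTION-WISE ADDITIVITY WITHOUT COMPOSITIONAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippl and Stachenfeld proved that a kernel model with a compositionally structured representation can only add up values attached to conjunctions it has seen in training. They later conjectured that this limitation extends to other representations. We prove such an extension for every kernel, task, training set and rule for fitting the readout, provided that each component has sufficiently many items. When items are assigned to stimuli at random, a slightly trimmed mean of the model's responses is exactly conjunction-wise additive on almost all inputs. Lack of structure buys one thing. A kernel at rank distance $d$ from a structured one, or any kernel trained on $d$ examples, may also use those types of conjunction that have at most about $d$ instances. This threshold is sharp up to logarithmic factors. The theorem assumes no bound on norms, margins or the variability of the model. It therefore constrains every convex loss, as well as error-free classification. For example, every kernel needs $\Omega(N^2/\log^2N)$ examples to solve transitive equivalence on $N$ items, although $2N-1$ labels determine the task.

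## 1 Introduction

A child who understands "under" and knows what a bridge is needs no further lesson to understand "under the bridge." Which learning systems can combine familiar parts in this way?

For kernel models, Lippl & Stachenfeld (2024) gave a precise answer under a symmetry assumption. Suppose the similarity of two inputs depends only on which components they share. Then the response to any input is a sum of values, one for each of its conjunctions that occurred in training. This rules out tasks as simple as inferring $A=C$ from $A=B$ and $B=C$.

The assumption fails for pretrained features, natural stimuli and random networks of finite width. It also cannot simply be dropped, because a kernel tailored to one task can contain that task's solution. Lippl & Stachenfeld control for this in their experiments by assigning items to stimuli at random and averaging the predictions. We study the same protocol for an arbitrary kernel.

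The main difficulty is scale. The responses of an unregularized model can differ by many orders of magnitude between inputs and between assignments. An approximation in mean square then says nothing about the signs of most of them. We therefore look for an exact identity.

We make the following contributions:

- We extend conjunction-wise additivity to arbitrary kernels and identify which additional conjunctions become available (Theorem 4.2).
- We deduce that a single additive function nearly matches the model under all convex losses at once, input by input. We also obtain lower bounds on the number of examples for any task that is far from additive.
- We show that the additional conjunctions are real, and that our threshold for them is sharp up to logarithmic factors (Proposition 5.1).
- As a tool, we prove that interval constraints on an additive function can be met almost everywhere if they can be met on most grids of a fixed size. That size does not depend on the intervals (Lemma A.2).

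## 2 Related work

**Kernel theories of compositional generalization.** Our starting point is Proposition 4.2 of Lippl & Stachenfeld (2024). Cheng & Lippl (2026) analyze relational tasks with exceptions, again for kernels that treat items symmetrically. Abbe et al. (2023) study the bias of random feature models on unseen parts of the Boolean cube. Uselis et al. (2026) ask what geometry an embedding must have if linear readouts are to generalize compositionally.

**Limits of fixed representations.** A kernel model trained on $n$ examples lies in a space of dimension $n$. Kamath et al. (2020) turn this into general lower bounds for the squared loss. Classification without a margin is governed by sign-rank (Forster, 2002; Razborov & Sherstov, 2010), which Barzilai (2026) uses to separate learned from fixed features. In our terms, the method of Razborov & Sherstov treats tasks in which each item carries one hidden bit. It also needs a smoothness condition on the task; see Bun et al. (2019) and Bun & Juvekar (2026).

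**Techniques we build on.** Down-weighting exceptional points follows Forster (2002) and Cohen et al. (2015). Lemma B.1 was suggested by multiplication with the parity function in Aspnes et al. (1994) and by the rank arguments of Pitassi & Robere (2017). Lemma C.1 combines bases of maximal volume (Awerbuch & Kleinberg, 2008) with the exchangeability argument of Gärtner & Welzl (2001). Lemma A.2 is in the spirit of the sampling theorems of Alon et al. (2003), whose variables have bounded range.

**Comparison with the closest work.** Lippl & Stachenfeld (2025) conjecture that their limitation persists without compositional structure. In support, they prove additivity in expectation for a class of random representations, and they observe it empirically for learned ones. Our theorem places no condition on the representation or the learning rule. In contrast to the lower bounds above, it describes the function that the model computes. It allows every item to play a different role in the task, and it allows the training stimuli to depend on those roles.

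## 3 Methods

### 3.1 Tasks

An input $I=(I_c)_{c=1}^C$ belongs to $\mathcal I=\prod_c\mathcal I_c$, where component $c$ has $N_c$ items. For $S\subseteq\{1,\dots,C\}$, we call $I_S=(I_c)_{c\in S}$ a *conjunction of type $S$*. There are $N_S=\prod_{c\in S}N_c$ such conjunctions. We write $L=1+\log|\mathcal I|$.

The training inputs form an arbitrary set $\mathcal D\subseteq\mathcal I$ of size $n\ge1$, and all other inputs are test inputs. Targets are arbitrary. The types for which the conjunction in $I$ has been seen are

$$\mathcal O(I)=\{S:\ I_S=I'_S\text{ for some }I'\in\mathcal D\}.$$

### 3.2 Models

Let $K$ be any kernel on $\mathcal I$. A *relabeling* $\pi=(\pi_1,\dots,\pi_C)$ permutes the items of each component, and under it the input $I$ is presented as the stimulus $\pi I$. We draw $\pi$ uniformly at random. A *kernel model* is a family of functions

$$f_\pi(I)=b(\pi)+\sum_{I'\in\mathcal D}a_{I'}(\pi)\,K(\pi I,\pi I'). \tag{1}$$

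The coefficients may be any functions of $\pi$. This covers ridge regression, support vector machines and gradient descent from zero on any loss. It even covers rules that know the test labels.

### 3.3 Structure defect and trimmed means

A kernel $K_0$ is *compositionally structured* if $K_0(I,I')$ depends only on $\{c:I_c=I'_c\}$. Such a kernel is unchanged by relabeling. As Lippl & Stachenfeld (2024) observed, inclusion–exclusion gives numbers $\delta_S$ with

$$K_0(I,I')=\sum_S\delta_S\,\mathbf 1[I_S=I'_S]. \tag{2}$$

Their Proposition 4.2 follows: every model with this kernel has the form $\sum_{S\in\mathcal O(I)}f_S(I_S)$.

**Definition 3.1.** The *structure defect* of a kernel model is

$$d=\min\Big\{n,\ \min_{K_0}\operatorname{rank}(K-K_0)\Big\},$$

where $K_0$ ranges over functions of the form (2).

Structured kernels have $d=0$. A representation with $h$ features has $d\le h$, and every kernel has $d\le n$. The magnitude of $K-K_0$ plays no role.

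**Definition 3.2.** A number $t$ is an *$\varepsilon$-trimmed mean* of the response to $I$ if

$$t=\frac{\mathbb E_\pi[w(\pi)f_\pi(I)]}{\mathbb E_\pi[w(\pi)]}\quad\text{for some } w \text{ with } 0\le w\le1,\ \ \mathbb E_\pi w\ge1-\varepsilon .$$

In words, we discard at most a fraction $\varepsilon$ of the relabelings and average over the rest. The discarded part may depend on $I$, and it need not consist of the extreme responses.

## 4 Arbitrary Kernel Models Are Conjunction-wise Additive on Average

### 4.1 Tasks with two components

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. Suppose there are two components with $N\ge1/c_0$ items each, and $d\le c_0N^2/\log^2N$. Then there are functions $f_1,f_2$ such that $f_1(I_1)+f_2(I_2)$ is an $\varepsilon$-trimmed mean of the response to $I$ for all but $\varepsilon N^2$ test inputs $I$.*

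*Proof.* Apply Theorem 4.2 below. For small $c_0$, the type $\{1,2\}$ lies neither in $\mathcal S$ nor, for a test input, in $\mathcal O(I)$. □

To escape this constraint, a model needs two things at once. It must be trained on at least a fraction of order $1/\log^2N$ of all pairs, and its kernel must differ from every structured kernel in comparably many dimensions.

### 4.2 Tasks with any number of components

**Theorem 4.2.** *For every $C$ and $\varepsilon\in(0,1)$ there is a constant $A=A(C,\varepsilon)\ge1$ with the following property. Suppose that $N_c\ge AL$ for all $c$. Consider any kernel model (1) with structure defect $d$, and let*

$$\mathcal S=\{S:\ N_S<A\,d\,L^{|S|}\}.$$

*Then there are functions $(f_S)_S$ such that, for all but $\varepsilon|\mathcal I|$ inputs $I$,*

$$g(I)=\sum_{S\in\mathcal O(I)\cup\mathcal S}f_S(I_S) \tag{3}$$

*is an $\varepsilon$-trimmed mean of the response to $I$.*

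*Proof.* See Appendix A. □

For $d=0$ the family $\mathcal S$ is empty, and (3) is the form found by Lippl & Stachenfeld. As $d$ grows, types of conjunction become available in order of their number of instances. Since $d\le n$, an unstructured kernel gains only those types that a training set larger by a polylogarithmic factor could have covered completely.

The proof has two parts. The first shows that on most small grids of inputs, some choice of trimmed means is additive. Otherwise, the violations could be combined into a linear identity that every readout satisfies but the trimmed means contradict. The second part glues these local solutions into one global function.

### 4.3 A task taxonomy for all representations

**Corollary 4.3.** *In Theorem 4.2, for all but $\varepsilon|\mathcal I|$ inputs $I$ and for every convex $\ell:\mathbb R\to[0,\infty)$,*

$$\mathbb E_\pi\,\ell(f_\pi(I))\ge(1-\varepsilon)\,\ell(g(I)).$$

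*Proof.* By Jensen's inequality, $\mathbb E\,\ell(f_\pi(I))\ge\mathbb E[w\,\ell(f_\pi(I))]\ge\mathbb E[w]\,\ell(g(I))$. □

The same $g$ works for the squared, absolute, hinge, logistic and exponential losses, and for all targets. For classification, call a response *correct* if it is nonzero and has the sign of the label.

**Corollary 4.4.** *In the setting of Theorem 4.2, suppose that every function of the form (3) is incorrect on more than $\varepsilon|\mathcal I|$ test inputs. Then, with probability at least $1-\varepsilon$ over $\pi$, no choice of coefficients in (1) is correct on the whole test set.*

*Proof.* Suppose that correct coefficients exist with probability greater than $\varepsilon$. Use them when they exist, and use zero coefficients otherwise. At a test input, the response then never has the wrong sign, and it is correct with probability greater than $\varepsilon$. So every $\varepsilon$-trimmed mean is correct, and Theorem 4.2 gives a contradiction. □

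**Corollary 4.5.** *Fix $1\le k\le C$ and $\delta\in(0,1)$, and let each component have $N$ items. Suppose that every sum of functions of fewer than $k$ components is incorrect on at least a fraction $\delta$ of the inputs. If a kernel model is correct on the whole test set with probability at least $\delta$, then $n=\Omega_{C,\delta}(N^k/\log^kN)$.*

*Proof.* Take $\varepsilon=\delta/3$ and $N$ large, and suppose $n\le N^k/(AL^k)$. Then $\mathcal S$ contains only types of size less than $k$. By Corollary 4.4, some $g$ of the form (3) is incorrect on at most $\varepsilon|\mathcal I|$ test inputs.

The inputs that contain a seen conjunction of size at least $k$ include the training inputs, and they form a fraction at most $2^Cn/N^k<\delta/3$. Deleting the terms of size at least $k$ from $g$ changes it only on these inputs. The resulting function is incorrect on a fraction less than $\delta$, a contradiction. □

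As an example, consider transitive equivalence with two classes of $N/2$ items. The inputs split into $2\times2$ squares labeled by XOR, and $f_1(I_1)+f_2(I_2)$ makes an error on each square. Corollary 4.5 applies with $k=2$ and $\delta=1/4$. Hence every kernel needs $\Omega(N^2/\log^2N)$ examples, even if the training pairs are chosen with knowledge of the classes. In contrast, the $2N-1$ labels in one row and one column determine all the others.

## 5 Unstructured Representations Can Use Unseen Conjunctions

The family $\mathcal S$ cannot be removed from Theorem 4.2.

**Proposition 5.1.** *Let $S$ be a nonempty type and $\mathcal D$ any training set with $n\ge2N_S$. There is a positive definite kernel with $d\le2N_S$ such that, for every function $y$ of $I_S$, suitable coefficients give $f_\pi(I)=y(I_S)$ for all $\pi$ and all test inputs $I$.*

*Proof.* See Appendix D. □

This holds even if almost no conjunction of type $S$ occurs in training. Appendix D checks that a suitable $y$ then cannot be matched on most inputs unless unseen conjunctions involving all of $S$ are allowed. So the value of $d$ at which a proper subset $S$ becomes available lies between $N_S/(AL^{|S|})$ and $2N_S$.

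Some trimming is also necessary. Let $K(I,I')=h(I)h(I')$ for any nowhere vanishing $h$, and let the coefficients vanish unless $\pi$ is the identity. Then $d\le1$, yet the untrimmed mean response can equal $h$.

## 6 Conclusion

Conjunction-wise additivity constrains fixed representations in general, and compositional structure is the case $d=0$. The distinction between additive and non-additive tasks therefore applies to any representation chosen without knowledge of which stimulus plays which role.

The result has limits. The constant $A$ is large, so the theorem concerns tasks with many items. For structured kernels, the original proposition remains more precise. We do not know whether the logarithmic factors are needed. Finally, we do not prove a constant lower bound on the *rate* of classification errors, since a model might make rare errors of very large magnitude. General bounds of that kind are tied to open problems about threshold circuits (Alman & Williams, 2017; Kamath et al., 2020).

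## A Proof of Theorem 4.2

Call a conjunction *available* if it occurs in $\mathcal D$ or its type belongs to $\mathcal S$. The functions of the form (3) make up the linear space $\mathcal F$ spanned by the indicators of the available conjunctions.

Let $J_I$ be the set of $\varepsilon$-trimmed means of the response to $I$. It is a continuous image of a compact convex set, and hence a compact interval. A set of inputs is *feasible* if some $g\in\mathcal F$ satisfies $g(I)\in J_I$ throughout that set. A *$q$-grid* is a product $\prod_cQ_c$ with $Q_c\subseteq\mathcal I_c$ and $|Q_c|=q$.

**Lemma A.1.** *For all $C$, $q\ge2$ and $\varepsilon,\eta\in(0,1)$ there is $A\ge q$ such that, in the setting of Theorem 4.2, at most a fraction $\eta$ of the $q$-grids are infeasible.*

**Lemma A.2.** *For all $C$ and $\varepsilon\in(0,1)$ there are $q\ge2$ and $\eta\in(0,1)$ with the following property. Let all $N_c\ge q$, let $\mathcal F$ be spanned by any set of conjunction indicators, and let $(J_I)$ be any nonempty compact intervals. If at most a fraction $\eta$ of the $q$-grids are infeasible, then some feasible set has at least $(1-\varepsilon)|\mathcal I|$ elements.*

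To prove Theorem 4.2, take $q$ and $\eta$ from Lemma A.2, and then take $A$ from Lemma A.1. □

## B Most small grids are feasible

Every function $\phi$ of independent uniform variables on $\mathbb Z_q$ has a unique orthogonal decomposition $\phi=\sum_T\phi_T$. Here $\phi_T$ depends only on the variables in $T$ and has mean zero in each of them. We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10): if $p>2$ and $0\le\sigma\le(p-1)^{-1/2}q^{1/p-1/2}$, then

$$\Big\|\sum_T\sigma^{|T|}\phi_T\Big\|_p\le\|\phi\|_2. \tag{4}$$

### B.1 Signed weights

Let $G_1,\dots,G_C$ be disjoint finite sets whose elements we call *groups*. A *cell* is an element of $E=\prod_cG_c$, and a *block* is a product subset $B\subseteq E$. A *shift* $s$ gives each group $x$ an independent uniform value $s_x\in\mathbb Z_q$. We write $s(e)=(s_{e_1},\dots,s_{e_C})$.

A *constraint* $\phi$ consists of a function $\phi_e:\mathbb Z_q^C\to\mathbb R$ for each cell. Weights $(w_e)$ *annihilate* $\phi$ at $s$ if $\sum_ew_e\phi_e(s(e))=0$. The *cost* of $\phi$ on $B$ is

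$$\frac1{|B|}\sum_{T\subseteq\{1,\dots,C\}}\big|\{e_{T^c}:\ e\in B,\ \phi_{e,T}\ne0\}\big|.$$

**Lemma B.1.** *Let $\Phi$ be a finite set of constraints whose costs on $B$ sum to at most $\Delta$. For each $\lambda\in(0,1]^B$ there are real weights $(w_e(s))_{e\in B}$ such that:*

1. *they depend continuously on $\lambda$, and on $s$ only through the groups of $B$;*
2. *$(\lambda_ew_e(s))_{e\in B}$ annihilates every $\phi\in\Phi$ at every $s$;*
3. *$|B|^{-1}\sum_{e\in B}(1-w_e(s))^2$ is at most $1$ and has expectation at most $q^C\Delta$.*

*Proof.* Let $u:\mathbb Z_q\to\mathbb R^{q-1}$ list the vertices of a regular simplex, with $\|u\|=1$, $\mathbb Eu=0$ and $\mathbb Euu^\top=\mathrm{Id}/(q-1)$. The coordinates of $u$ span the functions of mean zero on $\mathbb Z_q$.

Let $X$ be the set of groups of $B$, and identify a cell with its set of $C$ groups. Define

$$U_e(s)=\bigotimes_{x\in X\setminus e}u(s_x),\qquad U(s)=\bigoplus_{e\in B}U_e(s).$$

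Each $U_e(s)$ is a unit vector in dimension $h=(q-1)^{|X|-C}$. If $e\neq e'$, some factor $u(s_x)$ occurs in $U_e$ but not in $U_{e'}$, so $\mathbb E\,U_eU_{e'}^\top=0$. Hence $\mathbb E\,UU^\top=\mathrm{Id}/h$.

Let $Z$ be the span, over all $\phi\in\Phi$ and *all* $s$, of the vectors

$$z_\phi(s)=\bigoplus_{e\in B}\phi_e(s(e))\,U_e(s).$$

The number $\phi_{e,T}(s(e))$ is a linear functional of $\bigotimes_{x\in e_T}u(s_x)$. Therefore $\phi_{e,T}(s(e))U_e(s)$ is the image of $\bigotimes_{x\in X\setminus e_{T^c}}u(s_x)$ under a linear map that does not depend on $s$. This last tensor has dimension at most $q^Ch$, and it depends on $e$ only through $e_{T^c}$. So $z_\phi(s)$ is a fixed linear image of a direct sum of such tensors, one for each pair $(T,e_{T^c})$ counted in the cost. It follows that $\dim Z\le q^Ch|B|\Delta$.

Let $\lambda$ act by multiplying summand $e$ by $\lambda_e$. Let $P$ be the orthogonal projection onto $\lambda Z$, which is continuous in $\lambda$. Put

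$$w_e(s)=1-\big\langle U_e(s),(PU(s))_e\big\rangle .$$

Then

$$\sum_e\lambda_ew_e(s)\phi_e(s(e))=\langle U(s)-PU(s),\lambda z_\phi(s)\rangle=0.$$

Moreover, $\sum_e(1-w_e)^2\le\|PU\|^2\le|B|$ and $\mathbb E\|PU\|^2=\dim Z/h$. □

### B.2 Proof of Lemma A.1

**Step 1: a fixed space of responses.** In each component $c$, choose $\lfloor N_c/q\rfloor$ disjoint groups of $q$ items, and number the items of each group by $\mathbb Z_q$. Every cell $e$ is now a $q$-grid, with inputs $I(e,r)$ for $r\in\mathbb Z_q^C$. We show that at most a fraction $\eta$ of the cells are infeasible. The lemma then follows by averaging over the choice of groups.

Let $\tau_s$ be the relabeling that subtracts $s_x$ from the item numbers in each group $x$ and fixes all ungrouped items. Let $\pi_0$ be a uniform relabeling independent of $s$, and put $\pi=\pi_0\tau_s$. Then $\pi$ is uniform and independent of $s$. The stimulus $\pi I(e,s(e))=\pi_0I(e,0)$ does not depend on $s$.

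Write $F(e)=f_\pi(I(e,s(e)))$. For each $\pi_0$ there is a space $V(\pi_0)\subseteq\mathbb R^E$ of dimension at most $q^Cd$ such that, for every $s$,

$$F(e)=g(I(e,s(e)))+v(e)\quad\text{for all }e,\text{ with some }g\in\mathcal F,\ v\in V(\pi_0). \tag{5}$$

To see this, note that the constant $b(\pi)$ lies in $\mathcal F$, and distinguish two cases.

- If $d=n$, let $V(\pi_0)$ be spanned by the functions $e\mapsto K(\pi_0I(e,0),\pi_0\tau_sI')$ over all $s$ and all $I'\in\mathcal D$. For each $I'$, the input $\tau_sI'$ takes at most $q^C$ values.
- If $d=\operatorname{rank}(K-K_0)$, the contribution of $K_0$ lies in $\mathcal F$ by (2). Let $V(\pi_0)$ be the column space of $K-K_0$, evaluated at the stimuli $\pi_0I(e,0)$.

**Step 2: the constraints.** Let $e$ be infeasible. The compact convex set $\prod_rJ_{I(e,r)}$ is disjoint from the restriction of $\mathcal F$ to the cell. By separation, there is $\psi_e:\mathbb Z_q^C\to\mathbb R$ that is orthogonal to this restriction and has positive inner product with every point of that set. For feasible $e$, put $\psi_e=0$.

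Let $t_e(r)$ minimize $\psi_e(r)t$ over $t\in J_{I(e,r)}$, and let $\gamma_e=q^{-C}\sum_r\psi_e(r)t_e(r)$. Then $\gamma_e>0$ for infeasible cells and $\gamma_e=0$ for the others.

Set

$$\theta=\varepsilon/4,\qquad p=\lceil L+\log(q^C/\theta)\rceil,\qquad M_c=\lfloor N_c/(q^2p)\rfloor .$$

Write $M_T=\prod_{c\in T}M_c$ and $M=\min_cM_c$. From now on, blocks have $M_c$ groups in component $c$. Let $\Phi(\pi_0)$ consist of three kinds of constraint.

**(a)** $\phi_e=v(e)\psi_e$, for $v$ in a basis of $V(\pi_0)$. If $T\in\mathcal S$, then $\psi_e$ is orthogonal to all functions of $r_T$, so $\psi_{e,T}=0$. The total cost is at most $q^Cd\sum_{T\notin\mathcal S}1/M_T$.

**(b)** $\phi_e(r)=\mathbf 1[I(e,r)_S=\alpha]\,\psi_e(r)$, for each available conjunction $\alpha$, where $S$ is its type. Orthogonality gives $\mathbb E[\phi_e\mid r_S]=0$, so $\phi_{e,T}=0$ for $T\subseteq S$. At most $q^CM_S$ conjunctions of type $S$ occur in a block. Each determines $e_S$, which leaves at most $M_{T^c\setminus S}$ values of $e_{T^c}$. The total cost is therefore at most

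$$q^C\sum_S\sum_{T\not\subseteq S}1/M_{T\setminus S}\le(4q)^C/M .$$

**(c)** The single constraint $\phi_e=\psi_et_e-\gamma_e$. Here $\phi_{e,\emptyset}=0$, so the cost is at most $2^C/M$.

There is $A_1=A_1(C,q,\varepsilon)\ge1$ such that $M_c\ge N_c/(A_1L)$ whenever $A\ge A_1$. Then $M\ge A/A_1$, and $d/M_T\le A_1^C/A$ for $T\notin\mathcal S$. So the total cost on every block is at most

$$\Delta=A_2/A,\qquad\text{with }A_2=A_2(C,q,\varepsilon).$$

**Step 3: controlling each weight.** Given $\pi_0$, a vector $\lambda\in(0,1]^E$ and a block $B$, let $w^B$ be the weights that Lemma B.1 provides for $\Phi(\pi_0)$. For a uniformly random block, put

$$\beta_e(\pi_0,\lambda)=\mathbb E_{B,s}\big[(1-w_e^B)^2\mid e\in B\big].$$

This is continuous in $\lambda$, and its average over $e$ is at most $q^C\Delta$.

Let $\kappa=\theta^2/(9q^C)$ and $\zeta\in(0,1)$. Consider variables $\mu_e$ and $\nu_e(\pi_0)$ in $[\zeta,1]$, and put $\lambda_e(\pi_0)=\mu_e\nu_e(\pi_0)$. With "clip" denoting projection onto $[\zeta,1]$, the continuous map

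$$\nu_e(\pi_0)\mapsto\operatorname{clip}\big(\nu_e(\pi_0)+\kappa-\beta_e(\pi_0,\lambda(\pi_0))\big),\qquad
\mu_e\mapsto\operatorname{clip}\big(\mu_e+\theta-\mathbb E_{\pi_0}[1-\nu_e]\big)$$

has a fixed point by Brouwer's theorem. At this point:

- $\nu_e(\pi_0)>\zeta$ implies $\beta_e\le\kappa$, and $\nu_e(\pi_0)<1$ implies $\beta_e\ge\kappa$;
- $\mu_e>\zeta$ implies $\mathbb E[1-\nu_e]\le\theta$, and $\mu_e<1$ implies $\mathbb E[1-\nu_e]\ge\theta$.

By Markov's inequality, $\nu_e(\pi_0)<1$ for at most a fraction $q^C\Delta/\kappa$ of the pairs $(e,\pi_0)$. A second application shows that $\mu_e<1$ for at most a fraction $q^C\Delta/(\kappa\theta)$ of the cells. We choose $A\ge\max(q,A_1)$ so large that this fraction is at most $\eta$.

The quantities $\mu$, $\nu$ and $w^B$ are bounded and finite in number. Let $\zeta\to0$ along a sequence on which they all converge, and keep the same names for the limits. Then $w^B$ still depends on $s$ only through the groups of $B$, and $(\mu_e\nu_ew^B_e)_{e\in B}$ still annihilates $\Phi(\pi_0)$. In addition:

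- **(i)** $\nu_e(\pi_0)>0$ implies $\mathbb E_{B,s}[(1-w_e^B)^2\mid e\in B]\le\kappa$;
- **(ii)** $\mu_e>0$ implies $\mathbb E\nu_e\ge1-\theta$;
- **(iii)** $\mu_e=1$ for all but a fraction $\eta$ of the cells.

**Step 4: making the weights nonnegative.** Put $\bar w_e=\mathbb E_B[w^B_e\mid e\in B]$. All cells are equally likely to lie in $B$, so $(\mu_e\nu_e\bar w_e)_{e\in E}$ annihilates $\Phi(\pi_0)$ at every $s$.

Fix $\pi_0$ and a cell $e$ with $\nu_e(\pi_0)>0$. Condition on $e\in B$ and on the value of $s(e)$. Let $Y^B=1-w_e^B$ and $Y=\mathbb E_BY^B=1-\bar w_e$, viewed as functions of the remaining variables $s_x$. By (i), $\mathbb E_B\|Y^B\|_2^2\le q^C\kappa$.

For a set $R$ of remaining groups, the component $Y^B_R$ vanishes unless $B$ uses all groups in $R$. Since $M_c\le|G_c|/(qp)$, this has probability at most $(qp)^{-|R|}$. The Cauchy–Schwarz inequality gives

$$\|Y_R\|_2^2\le(qp)^{-|R|}\,\mathbb E_B\|Y^B_R\|_2^2 .$$

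Apply (4) to $\sum_R(qp)^{|R|/2}Y_R$ with $\sigma=(qp)^{-1/2}$. This yields $\|Y\|_p\le\sqrt{q^C\kappa}=\theta/3$, and hence $\Pr(|Y|>\theta)\le3^{-p}$.

Let $\mathcal G$ be the event that $|1-\bar w_e|\le\theta$ for all $e$ with $\nu_e(\pi_0)>0$. A union bound gives $\Pr(\mathcal G^c)\le|\mathcal I|3^{-p}\le\theta/q^C$. Define

$$W_e=\nu_e\,\bar w_e\,\mathbf 1_{\mathcal G}/(1+\theta)\in[0,1].$$

The weights $(\mu_eW_e)$ annihilate $\Phi(\pi_0)$ at every $s$. If $\mu_e>0$, then (ii) gives, for every $r$,

$$\mathbb E[W_e\mid s(e)=r]\ge\frac{1-\theta}{1+\theta}(1-2\theta)\ge1-\varepsilon. \tag{6}$$

**Step 5: conclusion.** By (5), constraints (a) and (b) give $\sum_e\mu_eW_e\psi_e(s(e))F(e)=0$. Subtract constraint (c) and take expectations:

$$\sum_e\mu_e\,\mathbb E\big[W_e\,\psi_e(s(e))\,\big(F(e)-t_e(s(e))\big)\big]+\sum_e\mu_e\gamma_e\,\mathbb EW_e=0. \tag{7}$$

Let $\mu_e>0$, and condition on $s(e)=r$. The relabeling $\pi$ is still uniform, and $F(e)=f_\pi(I(e,r))$. By (6), the function $w(\pi)=\mathbb E[W_e\mid\pi,\,s(e)=r]$ is admissible in Definition 3.2. So the $W_e$-weighted conditional mean of $F(e)$ lies in $J_{I(e,r)}$.

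By the choice of $t_e(r)$, every term of the first sum in (7) is therefore nonnegative. The terms of the second sum are nonnegative too, so they all vanish. Together with (6), this forces $\mu_e=0$ on every infeasible cell. By (iii), such cells form a fraction at most $\eta$. □

## C From small grids to all inputs

A *$q$-sample* consists of $q$ independent uniform items from each component. We first glue local solutions at the price of a constant factor in the error. We then use averaging to create enough room to pay that price.

### C.1 Gluing with a constant loss

An *error function* has the form $a\mapsto\|(a,1)\|$ for a seminorm on a finite-dimensional space. Error functions are closed under finite maxima. They are also closed under minimization over some coordinates of $a$, and such minima are attained.

A *system of order $k$ and width $P$* has, for each conjunction $\alpha$ of at most $k$ components, an unknown $a_\alpha\in\mathbb R^P$ and an error function $\operatorname{err}_\alpha$ of $(a_\beta)_{\beta\subseteq\alpha}$. A sample is *solvable* if some choice of the unknowns gives $\operatorname{err}_\alpha\le1$ for all $\alpha$ made of sampled items.

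**Lemma C.1.** *For all $C$, $k\le C$, $P$ and $\varepsilon>0$ there are $q\ge2$, $\Lambda\ge1$ and $\eta\in(0,1)$ with the following property. Suppose that in a system of order $k$ and width $P$, a random $q$-sample is solvable with probability at least $1-\eta$. Then some choice of the unknowns gives $\operatorname{err}_\alpha\le\Lambda$ for all but a fraction $\varepsilon$ of the conjunctions of each type.*

*Proof.* We use the following fact: *in a finite family of seminorms on a space of dimension at most $R$, all but at most $R$ members are bounded by $R$ times the maximum of the other members.*

Indeed, each seminorm is the maximum of a compact symmetric set of linear functionals. From the union of these sets, choose a basis of its span with maximal absolute determinant. By Cramer's rule, every functional in the union has coefficients in $[-1,1]$ in this basis. At most $R$ members supply the basis, and the fact follows.

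We induct on $k$. For $k=0$ there is one unknown and one error function, so a single solvable sample suffices.

Let $k\ge1$. An unknown $a_\alpha$ with $|\alpha|=k$ occurs only in $\operatorname{err}_\alpha$. Minimizing over it, we may assume that there are no such unknowns.

Draw an $M$-sample, called the *base*, and regard its entries as fresh copies of items. A conjunction that contains copies gets its own unknown, if it has fewer than $k$ components. It inherits the error function of the conjunction that it copies, applied to the unknowns of its own subconjunctions.

Let $\alpha$ be a uniform conjunction of a given type $S$ with $|S|=k$. The items of $\alpha$ and of the base form $(M+1)^k$ conjunctions of type $S$. Their error functions come from seminorms on a space of dimension at most $R=2^kP(M+1)^{k-1}$. Call $\alpha$ *dominated* if its seminorm is bounded by $R$ times the maximum of the others.

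The $M+1$ items in each component of $S$ are exchangeable. By the fact above, $\alpha$ therefore fails to be dominated with probability at most

$$R/(M+1)^k=2^kP/(M+1).$$

By Markov's inequality, we can choose $M=M(C,P,\varepsilon)$ so that the base has the following property with probability at least $2/3$: in each type of size $k$, all but a fraction $\varepsilon/2$ of the conjunctions are dominated.

Given the base, define a system of order $k-1$ and width $P(M+1)^C$ on the original items:

$$a'_\beta=(a_{\beta\cup\gamma})_{|\beta\cup\gamma|\le k-1},\qquad \operatorname{err}'_\beta=\max_{|\beta\cup\gamma|\le k}\operatorname{err}_{\beta\cup\gamma}.$$

Here $\gamma$ ranges over the conjunctions of base items in components not used by $\beta$, including the empty one. The vectors $a'_\beta$ are padded with unused coordinates. The function $\operatorname{err}'_\beta$ depends only on $(a'_{\beta'})_{\beta'\subseteq\beta}$, as required.

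Let $q',\Lambda',\eta'$ be given by induction for this width and for the fraction $\varepsilon/2^{C+1}$. Put $q=q'+M$ and $\eta=\eta'/3$. If the base and a $q'$-sample together are solvable in the old system, then the $q'$-sample is solvable in the new one: give each copy the value of its original. By Markov's inequality, the new system satisfies the induction hypothesis for at least $2/3$ of the bases.

Fix a base with both properties, and take the unknowns given by induction. For $|\alpha|<k$ we have $\operatorname{err}_\alpha\le\operatorname{err}'_\alpha$. For a dominated $\alpha$ of size $k$, each of the other conjunctions contains a base item, so

$$\operatorname{err}_\alpha\le R\max_{\beta\subsetneq\alpha}\operatorname{err}'_\beta.$$

A union bound over $\beta$ proves the claim with $\Lambda=R\Lambda'$. □

### C.2 Proof of Lemma A.2

Take $q_0,\Lambda,\eta_0$ from Lemma C.1 with $k=C$, $P=1$ and the given $\varepsilon$. Put $\eta=\eta_0/(16\Lambda)$. We choose $q\ge q_0$ below.

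A random $q$-sample $x$ can be completed to a uniformly random $q$-grid. So the inputs that it spans form a feasible set with probability at least $1-\eta$. For each feasible $x$, fix a solution $g^x\in\mathcal F$ that depends only on the set of sampled items.

Write $J_I=[l_I,u_I]$, and define the *slacks* of a function $g$ by

$$h^-(g,I)=g(I)-l_I,\qquad h^+(g,I)=u_I-g(I).$$

For $j\in\{1,\dots,q\}^C$, let $x_j$ be the input formed by the entries of $x$ in positions $j$. The slacks of $g^x$ at these inputs are nonnegative.

**Step 1: taming the slacks.** Fix $\zeta>0$. Consider weights $w(x)\in[0,1]$ that vanish on infeasible samples and are invariant under reordering the entries within each component. They form a compact convex set. Products with $w(x)$ are read as zero on infeasible samples. Define

$$m^\pm(I)=\mathbb E\big[w(x)h^\pm(g^x,I)\mid x_j=I\big],\qquad
H(x)=\frac1{q^C}\sum_j\sum_\pm\frac{h^\pm(g^x,x_j)}{m^\pm(x_j)+\zeta}.$$

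By symmetry, $m^\pm$ does not depend on $j$. Hence $\mathbb E[wH]\le2$.

Brouwer's theorem gives $w$ with $w=1/\max(1,\eta H/2)$ on feasible samples. On these samples $wH\le2/\eta$, with equality whenever $w<1$. So the feasible samples with $w<1$ have probability at most $\eta$, and

$$\mathbb E[1-w]\le2\eta,\qquad
0\le\frac{w(x)h^\pm(g^x,x_j)}{m^\pm(x_j)+\zeta}\le R:=\frac{2q^C}\eta. \tag{8}$$

**Step 2: a few items carry little information.** Let $y$ consist of the first $q_0$ entries of $x$ in each component. Fix a sign and a position $j\in\{1,\dots,q_0\}^C$, and condition on $x_j$ throughout this step. Let $X$ be the ratio in (8). Then $\mathbb EX=m^\pm/(m^\pm+\zeta)\le1$, with $m^\pm$ evaluated at $x_j$.

The function $X+1-\mathbb EX$ is a probability density with respect to the product law of the remaining entries. It is bounded by $R+1$, so its relative entropy is at most $\log(R+1)$.

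The remaining entries contain $t=\lfloor(q-1)/(q_0-1)\rfloor$ disjoint batches with $q_0-1$ entries per component, one of which is the rest of $y$. With respect to a product measure, the relative entropies of disjoint marginals sum to at most the total. By symmetry they are equal. Pinsker's inequality therefore gives

$$\mathbb E\,\big|\mathbb E[X\mid y]-\mathbb EX\big|\le\xi:=\sqrt{2\log(R+1)/t}.$$

Since $\xi\to0$ as $q\to\infty$, we can fix $q=q(C,\varepsilon)$ with $2q_0^C\xi\le\eta_0/(8\Lambda)$.

**Step 3: local solutions with small relative error.** By Markov's inequality, except with probability $4\Lambda(2\eta+2q_0^C\xi)\le\eta_0$, the sample $y$ satisfies

$$\mathbb E[w\mid y]\ge1-\frac1{4\Lambda},\qquad
\big|\mathbb E[w\,h^\pm(g^x,I)\mid y]-m^\pm(I)\big|\le\frac{m^\pm(I)+\zeta}{4\Lambda}$$

for both signs and all inputs $I$ spanned by $y$. For such $y$, put

$$\bar g=\mathbb E[wg^x\mid y]\big/\mathbb E[w\mid y]\in\mathcal F.$$

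Slacks are affine in $g$, so on these inputs

$$|h^\pm(\bar g,I)-m^\pm(I)|\le\frac43\cdot\frac{2(m^\pm(I)+\zeta)}{4\Lambda}\le\frac{m^\pm(I)+\zeta}\Lambda. \tag{9}$$

**Step 4: gluing.** Take as unknowns the coefficients of the conjunction indicators that span $\mathcal F$, and let $g$ be the function they define. Give each input the error function

$$\operatorname{err}_I=\Lambda\max_\pm\frac{|h^\pm(g,I)-m^\pm(I)|}{m^\pm(I)+\zeta},$$

and give all smaller conjunctions error zero. By (9), a random $q_0$-sample is solvable with probability at least $1-\eta_0$.

Lemma C.1 yields $g\in\mathcal F$ with $\operatorname{err}_I\le\Lambda$ on a set of at least $(1-\varepsilon)|\mathcal I|$ inputs. On this set $h^\pm(g,I)\ge-\zeta$, that is,

$$l_I-\zeta\le g(I)\le u_I+\zeta .$$

Neither $q$ nor $\eta$ depends on $\zeta$. Since $\mathcal I$ is finite, the same set of inputs occurs for arbitrarily small $\zeta$. The values of $\zeta$ for which these inequalities are solvable on that set form a projection of a polyhedron, which is closed. So they are solvable for $\zeta=0$. □

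## D Proof of Proposition 5.1

For each $\pi$, let $U_\pi\subseteq\mathbb R^{\mathcal I}$ be the space of vectors that are supported on $\pi\mathcal D$ and sum to zero over each set $\{I:I_S=\alpha\}$. Its dimension is at least $n-N_S\ge N_S$. A generic $N_S\times|\mathcal I|$ matrix $\Gamma$ maps each of these finitely many spaces onto $\mathbb R^{N_S}$. Define

$$K(I,I')=\Gamma(I_S,I')+\Gamma(I'_S,I)+\kappa\,\mathbf 1[I=I'].$$

This kernel is positive definite for large $\kappa$. Its last term is compositionally structured, so $d\le2N_S$.

Given $y$ and $\pi$, choose $a\in U_\pi$ with $(\Gamma a)((\pi I)_S)=y(I_S)$ for all $I$. In (1), take $b=0$ and $a_{I'}(\pi)=a(\pi I')$. The second term of $K$ contributes nothing because of the zero sums, and the third vanishes at test inputs. Hence $f_\pi(I)=y(I_S)$ on the test set. □

It remains to verify the claim made after the proposition. Suppose that the $N_c$ with $c\in S$ are even, and that only a fraction $\rho$ of the conjunctions of type $S$ occur in $\mathcal D$. Pair up the items of each component in $S$, give the two items of each pair opposite signs, and let $y$ be the product of the signs.

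The inputs split into cubes of size $2^{|S|}$. The alternating sum over a cube vanishes for every function of $I_T$ with $T\not\supseteq S$, but it does not vanish for $y$. Now consider any additive function whose terms of types $T\supseteq S$ involve only seen conjunctions. It must differ from $y$ somewhere on each cube that contains no seen conjunction of type $S$. On such a cube, $y$ is the only trimmed mean. The function therefore fails to be a trimmed mean on at least a fraction $2^{-|S|}-\rho$ of the inputs.
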